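# Rounding the arc-set closure of unsplittable multicommodity network design with subquadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well single-arc inequalities describe unsplittable multicommodity fixed-charge network design. The network is a simple digraph on $n$ nodes, unit routing costs do not depend on the commodity, and $U$ is the largest capacity or total origin–destination demand. We prove that every point of the arc-set closure can be rounded, at no extra cost, to an unsplittable routing of all but $o(n^2)U$ of the demand. Capacities are exceeded by a factor of at most $1+o(1)$, and not at all if the demands take a bounded number of values.

All commodities can be routed, for the price of $o(n^2)$ further arcs, under two more conditions: every two nodes are joined by $\Omega(n)$ two-arc paths of large capacity, and some point of the closure has all design variables bounded away from one. If, in addition, the total demand is $\Omega(n^2)U$, every fixed cost is comparable to the largest cost of a full arc, and the number of demand values is bounded, then the ratio of the optimal value to the closure bound tends to one. Counterexamples show that $o(n^2)$ cannot be improved to $n^{2-c}$, and that the rounding theorem fails for commodity-dependent costs, for exact capacities with unrestricted demands, and for the cardinality-indexed relaxation.

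**Keywords:** Network design; Unsplittable flows; Arc-set closure; Integrality gap; Regularity lemma

## 1 Introduction

Consider a digraph $G=(\mathcal N,\mathcal A)$ with $n$ nodes and no loops or parallel arcs, and a finite set $\mathcal K$ of commodities. Commodity $k$ must send $d_k>0$ units along one path from $o(k)$ to $t(k)\ne o(k)$. Arc $a$ has a capacity $u_a$, a fixed cost $f_a\ge0$ and a unit routing cost $c_a\ge0$ that is common to all commodities. Write $d(T)=\sum_{k\in T}d_k$. A *load* of $a$ is any set $T\subseteq\mathcal K$ with $d(T)\le u_a$, and the *arc set* is

$$F_a=\{(0,0)\}\cup\{(\chi^T,1): T\text{ is a load of }a\}.$$

The unsplittable multicommodity capacitated network design problem (UMCND) is

$$
\begin{aligned}
z^*=\min\ &\sum_{a\in\mathcal A}\Big(f_ay_a+c_a\sum_{k\in\mathcal K}d_kx_a^k\Big) &&&&(1)\\
\text{s.t. }\ &x^k\text{ is a unit flow from }o(k)\text{ to }t(k) && k\in\mathcal K, &&(2)\\
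&(x_a,y_a)\in F_a && a\in\mathcal A. &&(3)
\end{aligned}
$$

Replacing $F_a$ by $\operatorname{conv}(F_a)$ gives the *arc-set closure* $\mathcal C$, whose optimal value we denote by $z_{\rm cl}$. This is the best bound that single-arc inequalities can give. Anjum, Desai and Murthy show that indexing each arc by the number of commodities it carries makes this bound easier to approach but leaves it unchanged. In their experiments the root gaps are reduced most when few commodities fit on an arc. This raises the question of how far the closure itself is from the integer problem.

The closure describes each arc by a distribution over loads, and nothing forces the loads of different arcs to fit together into paths. We show that in a densely used network this hardly matters. Each arc may draw its load independently of the others. Almost all of the demand can then be routed through the places that the drawn loads provide, although a commodity will usually occupy the places of other commodities of similar demand.

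Errors are measured in units of

$$U=\max\Big\{\max_a u_a,\ \max_{s,t}\ d(\{k:o(k)=s,\ t(k)=t\})\Big\}.\qquad(4)$$

If $\mathcal C\neq\emptyset$ and each origin–destination pair has at most one commodity, $U$ is the largest capacity.

**Contributions.** We prove the following.

1. *Rounding.* Every point of $\mathcal C$ yields a routing of no larger cost that misses only $o(n^2)U$ of the demand. Capacities are respected up to a factor $1+o(1)$, and exactly if the number of demand values is bounded (Theorem 4). The topology, the path lengths and the ranges of the data are unrestricted. A version for sparse spatial networks follows (Corollary 6).

2. *Integrality gap.* Under a connectivity condition and a slack condition, all commodities can be routed (Theorem 7). For dense demand with boundedly many values and comparable costs, this gives $z^*\le(1+o(1))z_{\rm cl}$ (Corollary 8). On such instances all multi-arc inequalities together raise the bound by a vanishing fraction.

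3. *Limits.* The loss can be as large as $n^{2-o(1)}U$. The capacity tolerance for general demands, the common unit costs and both terms of (4) are all necessary (Theorem 9). The cardinality-indexed relaxation cannot replace the closure (Example 1).

Section 2 discusses earlier work. Section 3 expresses the closure through random loads, and Section 4 proves a routing lemma. Sections 5 and 6 contain the main theorems, Section 7 gives the counterexamples, and Section 8 concludes.

## 2 Literature review

**Arc-set polyhedra.** Valid inequalities for unsplittable arc sets go back to Brockmüller et al. (1996) and Atamtürk and Rajan (2002). Chen et al. (2021) separate over the arc set exactly. Greening et al. (2026) and Anjum, Desai and Murthy obtain strong bounds from disaggregated formulations. These papers measure the remaining gap computationally. We know of no earlier theorem that makes it vanish for a broad class of topologies.

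**Rounding unsplittable flows.** Randomized rounding works when demands are small relative to capacities (Raghavan and Thompson, 1987). With a single source, each capacity need only be exceeded by the largest demand (Dinitz et al., 1999). In general digraphs the gap is unbounded even for unit demands and capacities (Chuzhoy et al., 2007), where the closure is the ordinary flow relaxation. Our results allow many sources and demands as large as the capacities.

**Configuration relaxations.** The closure is the network analogue of the configuration relaxation of bin packing, which is asymptotically tight (Karmarkar and Karp, 1982). We borrow the grouping of similar sizes from that literature (Fernandez de la Vega and Lueker, 1981). Independent sampling of configurations is used for assignment problems by Fleischer et al. (2011). Routing through identical hubs is a weighted edge-colouring problem, whose asymptotic relation to bin packing at the nodes is studied by Gajjala and Khan (2026).

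**Closest work.** Haxell and Rödl (2001) proved that the integer and fractional packing numbers of a fixed subgraph differ by $o(n^2)$. Yuster (2005) extended this to families of subgraphs, and Nutov and Yuster (2007) treated directed cycles. Lemma 2 adapts their method to flows whose data are known only in the cut norm of Frieze and Kannan (1999). Their results concern edge-disjoint packings, without fixed charges or knapsack constraints. Our contribution is to show that the arc-set closure carries this phenomenon over to network design, to complete the routing to all commodities, and to locate where the phenomenon fails.

## 3 The closure as a family of random loads

A *routing* assigns a path to each commodity in some subset of $\mathcal K$. Its *volume* is the total demand of that subset. Its cost is (1), with exactly the used arcs installed. Paths are always simple. In the proofs of Sections 3–6 we scale demands, capacities and unit costs so that $U=1$.

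### 3.1 Partial solutions

**Definition 1.** A *partial solution* consists of weights $x_{kP}\ge0$ on the $o(k)$–$t(k)$ paths $P$ and a random load $T_a$ for each arc, such that

$$\sum_Px_{kP}\le1,\qquad \Pr[k\in T_a]=\sum_{P\ni a}x_{kP}.\qquad(5)$$

Its volume is $\operatorname{vol}(x)=\sum_{k,P}d_kx_{kP}$. Its cost is the expectation of

$$\operatorname{cost}(T)=\sum_a\big(f_a\mathbf 1[T_a\ne\emptyset]+c_a\,d(T_a)\big).$$

Every path has an arc, so $\operatorname{vol}(x)\le|\mathcal A|\le n^2$.

**Lemma 1.** *The weights of a partial solution can be decreased arbitrarily without increasing its cost. Every $(x,y)\in\mathcal C$ gives a partial solution of no larger cost, with $\sum_Px_{kP}=1$ for all $k$ and $\Pr[T_a\ne\emptyset]\le y_a$ for all $a$.*

*Proof.* A subset of a load is a load. After decreasing weights, we can therefore restore (5) by deleting each $k$ from $T_a$ with a suitable probability. For $(x,y)\in\mathcal C$, membership in $\operatorname{conv}(F_a)$ gives a random load with $\Pr[k\in T_a]=x_a^k$ and $\Pr[T_a\neq\emptyset]\le y_a$. Decompose each $x^k$ into paths and cycles, discard the cycles, and restore (5) in the same way. □

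### 3.2 Demand classes

Fix $\eta\in(0,1/2]$ and a positive integer $q$. Let $\mathcal K_0$ contain the commodities with $d_k\le\eta^2$. Partition the others into classes $\mathcal K_1,\dots,\mathcal K_J$, some possibly empty, so that demands within a class differ by a factor of at most $1+\eta$. If the demands take at most $q$ values, we use classes of equal demand. The number $J\geq 1$ depends only on $\eta$ and $q$.

**Definition 2.** A routing *fits* $T=(T_a)$ if every arc $a$ carries at most $|T_a\cap\mathcal K_j|$ commodities of each class $j\ge1$, and at most $d(T_a\cap\mathcal K_0)$ demand of class 0.

Such a routing costs at most $(1+\eta)\operatorname{cost}(T)$ and puts at most $(1+\eta)u_a$ on arc $a$. With classes of equal demand, it puts at most $u_a$ on arc $a$.

## 4 Integer routing from a nearby fractional flow

This section concerns unit demands. For a matrix $Z$ indexed by $\mathcal N\times\mathcal N$, let $Z(V,W)$ be the sum of its entries over $V\times W$, and let $\|Z\|_\square=\max_{V,W}|Z(V,W)|$. We use two known results. The first is Szemerédi's regularity lemma in its directed, many-colour form (Komlós and Simonovits, 1996; Alon and Shapira, 2004), applied to the level sets of two matrices.

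**(R)** For every integer $\Lambda$ and $\xi>0$ there is $M_1$ with the following property. Given two $n\times n$ matrices with entries in $\{0,\dots,\Lambda\}$ and $n\ge M_1$, there is a partition of $\mathcal N$ into $M$ parts, $1/\xi\le M\le M_1$, whose sizes differ by at most one, such that all but $\xi M^2$ ordered pairs $(V,W)$ of distinct parts are *regular*. This means that each of the two matrices $Z$ satisfies
$$\big|Z(V',W')-\rho_Z(V,W)|V'||W'|\big|\le\xi|V||W|\qquad(V'\subseteq V,\ W'\subseteq W),$$
where $\rho_Z(V,W)=Z(V,W)/(|V||W|)$.

The second is the fractional form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996).

**(M)** For every $r$ and $\beta>0$ there is $\tau>0$ with the following property. Suppose that a hypergraph with edges of size at most $r$ has nonnegative edge weights that total at most 1 at each vertex and at most $\tau$ at each pair of distinct vertices. Then it has a matching whose size is at least $1-\beta$ times the total weight.

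**Lemma 2.** *For every integer $\Lambda\ge1$ and $\varepsilon\in(0,1]$ there are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $Q,\bar Q,D,\bar D$ be $n\times n$ matrices with entries in $[0,\Lambda]$, where $Q$ and $D$ are integral and*
$$\|Q-\bar Q\|_\square\le\delta n^2,\qquad\|D-\bar D\|_\square\le\delta n^2.$$
*Suppose that a fractional flow of value $\varphi$, on paths with at least two arcs, sends at most $\bar D(s,t)$ from $s$ to $t$ and at most $\bar Q(v,w)$ over the arc $(v,w)$. Then there is a collection of at least $\varphi-\varepsilon n^2$ paths, with repetitions allowed, of which at most $D(s,t)$ go from $s$ to $t$ and at most $Q(v,w)$ use $(v,w)$.*

*Proof.* Put $\beta=\varepsilon/(11\Lambda)$, $C=\Lambda/\beta$ and $H=\lceil C\rceil$. Choose $\xi>0$ so small that

$$8\Lambda\xi\le\beta,\qquad(H+2)\theta\le\beta,\qquad\text{where }\ \omega=(4C^3\xi/\beta)^{1/4},\quad\theta=HC^H\omega.$$

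Apply (R) to $Q$ and $D$, and put $\delta=\beta^2/(4M_1^2)$. Each part has between $n/(2M)$ and $2n/M$ nodes. Constants in $O(\cdot)$ depend only on $\Lambda$ and $\varepsilon$.

*Cleaning the flow.* For $Z\in\{Q,D\}$, call $(V,W)$ *good for $Z$* if it is a regular pair of distinct parts with $\rho_Z(V,W)\ge\beta$. On the other pairs, the entries of $Z$ sum to at most
$$4\Lambda(\xi+1/M)n^2+\beta n^2\le2\beta n^2,$$
so those of $\bar Z$ sum to at most $2\beta n^2+M^2\delta n^2\le3\beta n^2$. On a good pair, $\bar Z(V,W)\le(1+\beta)Z(V,W)$ by the choice of $\delta$.

Discard the paths with more than $H$ arcs, which carry at most $\Lambda n^2/H\le\beta n^2$. Discard also the paths that have an arc in a pair not good for $Q$, or their ends in a pair not good for $D$. Divide the remaining flow by $1+\beta$. Its value $m$ satisfies

$$\varphi-(7+\Lambda)\beta n^2\le m\le\Lambda n^2.\qquad(6)$$

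The *type* of a path is the sequence $\sigma=(V_0,\dots,V_h)$ of parts that it visits, where $2\le h\le H$. Let $m_\sigma$ be the flow of type $\sigma$, and consider only types with $m_\sigma>0$. For every pair of parts,

$$\sum_\sigma m_\sigma\,\big|\{i:(V_{i-1},V_i)=(V,W)\}\big|\le Q(V,W),\qquad\sum_{\sigma:(V_0,V_h)=(V,W)}m_\sigma\le D(V,W).\qquad(7)$$

*Spreading each type.* Create $Q(v,w)$ *slots* on $(v,w)$ and $D(s,t)$ *requests* on $(s,t)$. Slots and requests are called *elements*. A *route* of type $\sigma$ consists of nodes $v_i\in V_i$, a request on $(v_0,v_h)$ in position 0, and a slot on $(v_{i-1},v_i)$ in each position $i\ge1$. For now, nodes may repeat. Put $\rho_0=\rho_D(V_0,V_h)$ and $\rho_i=\rho_Q(V_{i-1},V_i)$, and give each route of type $\sigma$ the weight

$$w_\sigma=\frac{m_\sigma}{\prod_{i=0}^h\rho_i|V_i|}=O(n^{1-h}).\qquad(8)$$

Define kernels $B_i=Q/\rho_i$ on $V_{i-1}\times V_i$ and $B_0(t,s)=D(s,t)/\rho_0$ on $V_h\times V_0$. Each part carries the uniform probability measure, and kernels are composed by averaging over the shared node. Let $R_i$ be the composition, in cyclic order, of the $h$ kernels other than $B_i$. Put $Z_0=D(V_0,V_h)$ and $Z_i=Q(V_{i-1},V_i)$. By (8), the routes of type $\sigma$ that have a given element in position $i$ have total weight $(m_\sigma/Z_i)R_i$, where $R_i$ is evaluated at the two nodes of that element.

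*Estimating $R_i$.* The kernel $E=B_j-1$ satisfies $|E|\le C$. Regularity gives $|\mathbb E\,E(v,w)\phi(v)\psi(w)|\le4C^2\xi/\beta$ whenever $|\phi|,|\psi|\le C$. Fixing $v'$ and $w'$ in the next expectation, we obtain

$$\|E\|_{\rm op}^4\le\mathbb E\,E(v,w)E(v,w')E(v',w)E(v',w')\le\omega^4.$$

Replace the factors of $R_i$ one at a time by the constant kernel 1. This writes $R_i-1$ as a sum of $h$ products. In each product, one factor has operator norm at most $\omega$. The other $h-1\ge1$ factors have $L^2$ norm, and hence operator norm, at most $C$. Composition with a kernel, on either side, multiplies the $L^2$ norm by at most the operator norm of that kernel. Thus $\|R_i-1\|_2\le H\omega C^{H-1}$.

Summed over the elements eligible for position $i$, the absolute deviation of their weight from $m_\sigma/Z_i$ is therefore

$$m_\sigma\,\mathbb E\big[B_i\,|R_i-1|\big]\le\theta m_\sigma.\qquad(9)$$

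*Extracting a matching.* By (9), the total weight of all routes is at least $(1-\theta)m$. By (7), the numbers $m_\sigma/Z_i$ sum to at most 1 at each element. The excess of weight over 1, summed over all elements, is thus at most $(H+1)\theta m$.

Delete the routes with a repeated node. Each type has $O(n^h)$ of them, so by (8) this removes weight $O(n)$. Then lower weights until no element has an excess. The remaining weight is at least $(1-\beta)m-O(n)$.

Regard the remaining routes as sets of elements. Since $h\ge2$, two distinct elements of a route determine at least three of its $h+1$ nodes. By (8), the weight at any pair of elements is $O(1/n)$. For large $n$, (M) gives at least $(1-\beta)^2m-O(n)$ disjoint routes. By (6), this is at least $\varphi-(7+3\Lambda)\beta n^2-O(n)\ge\varphi-\varepsilon n^2$. □

The restriction to paths with at least two arcs is essential, because a request cannot be spread over one-arc paths. Section 5 routes such commodities separately.

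## 5 Rounding the closure

### 5.1 Independent loads

**Proposition 3.** *Fix $\eta$ and $q$ as in Section 3.2, and draw the loads of a partial solution independently. With probability $1-o(1)$ as $n\to\infty$, uniformly over all instances and partial solutions, some routing fits $T$ and has volume at least $\operatorname{vol}(x)-6\eta n^2U$.*

*Proof.* *Direct commodities.* Call $k$ *direct* if $a=(o(k),t(k))$ is an arc and $k\in T_a$. The only $o(k)$–$t(k)$ path through $a$ is $a$ itself. By (5), the probability $p_k$ that $k$ is direct is therefore the weight of this path. Route every direct commodity on its arc. By Hoeffding's inequality, with probability $1-o(1)$ their volume is at least $\sum_kd_kp_k-\eta n^2$.

Let $r_k\le1-p_k$ be the weight of $k$ on paths with at least two arcs. If $k$ is not direct, call it *active* with probability $r_k/(1-p_k)$, using an independent coin. Then $k$ is active with probability $r_k$. Let $T_a'$ consist of the members of $T_a$ whose origin–destination pair is not $a$, and put $\nu_j=\sum_{k\in\mathcal K_j}d_kr_k$. We route active commodities in the places of $T'$, one class at a time.

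*The matrices.* For a class $j\ge1$, let $Q(a)=|T_a'\cap\mathcal K_j|$, and let $D(s,t)$ count its active commodities from $s$ to $t$.

For class 0, let $Q(a)=\lfloor d(T_a'\cap\mathcal K_0)/\eta\rfloor$. Group its active commodities from $s$ to $t$ greedily into bundles with demand in $(\eta-\eta^2,\eta]$, leaving a remainder of at most $\eta$. Let $D(s,t)$ count these bundles.

In both cases $Q$ is zero outside $\mathcal A$, and all entries are at most $\Lambda=\lceil\eta^{-2}\rceil$. The entries of any one of these matrices $Z$ are independent, since entry $(s,t)$ depends only on $T_{(s,t)}$ and on the coins of that pair. Hoeffding's inequality and a union bound give

$$\Pr\big[\|Z-\mathbb EZ\|_\square>\delta n^2\big]\le2\cdot4^n\exp(-2\delta^2n^2/\Lambda^2)=o(1)$$

for every fixed $\delta>0$. With probability $1-o(1)$ we may therefore apply Lemma 2 to every class, with $\bar Q=\mathbb EQ$ and $\bar D=\mathbb ED$.

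*Classes $j\ge1$.* The class-$j$ weights on paths with at least two arcs form a flow with demand matrix $\bar D$ and arc flows $\bar Q$. Lemma 2 with error $\eta/J$ routes at least $\sum_{k\in\mathcal K_j}r_k-\eta n^2/J$ active commodities. Their volume is at least $(1-\eta)\nu_j-\eta n^2/J$.

*Class 0.* The weights $d_kx_{kP}/\eta$ on paths with at least two arcs form a flow of value $\nu_0/\eta$. This flow exceeds each entry of $\bar Q$ and $\bar D$ by at most 1, so it satisfies both bounds after we remove at most $2n^2$ of it. Lemma 2 with error 1 routes at least $\nu_0/\eta-3n^2$ bundles. Their volume is at least $(1-\eta)\nu_0-3\eta n^2$.

The combined routing fits $T$. Since $\sum_j\nu_j\le n^2$, the losses add up to at most $6\eta n^2$. □

### 5.2 The rounding theorem

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and integer $q\geq 1$ there is $n_0$ such that the following holds on every instance with $n\ge n_0$ nodes. For every point of $\mathcal C$ there is a routing that*

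*(i) costs no more than that point;*

*(ii) leaves a demand of at most $\varepsilon n^2U$ unrouted;*

*(iii) puts at most $(1+\varepsilon)u_a$ on every arc $a$, and at most $u_a$ if the demands take at most $q$ values.*

*The same holds for every partial solution, with (ii) replaced by a volume of at least $\operatorname{vol}(x)-\varepsilon n^2U$.*

*Proof.* By Lemma 1 it suffices to treat a partial solution. Let $z$ be its cost, and put $\eta=\varepsilon/8$ and $\lambda=(1+\eta)^{-2}\ge1-2\eta$. Multiply all weights by $\lambda$, and replace each $T_a$ by $\emptyset$ with probability $1-\lambda$. The new partial solution has cost $\lambda z$ and volume at least $\operatorname{vol}(x)-2\eta n^2$.

Draw its loads independently. By Markov's inequality, $\operatorname{cost}(T)\le(1+\eta)\lambda z$ with probability at least $\eta/(1+\eta)$. For large $n$, this event and that of Proposition 3 can occur together. The routing then costs at most $(1+\eta)^2\lambda z=z$ and loses at most $8\eta n^2$ of the volume. It satisfies (iii) because it fits $T$. □

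The *cardinality* $L_a$ of an arc is the largest size of a load of $a$. Small cardinalities turn the bound on demand into a bound on the number of commodities.

**Corollary 5.** *Fix $L$. Suppose that $L_a\le L$ for all arcs and that each origin–destination pair has at most one commodity. For $n\geq n_0(\varepsilon,q,L)$, Theorem 4 holds for points of $\mathcal C$ with at most $\varepsilon n^2$ commodities left unrouted.*

*Proof.* Here $U$ is the largest capacity. At most $L$ commodities have demand at most $U/(L+1)$, since any $L+1$ of them would fit on an arc of capacity $U$. Apply Theorem 4 with $\varepsilon/(2L+2)$. At most $L+\varepsilon n^2/2$ commodities remain. □

### 5.3 Sparse spatial networks

Theorem 4 is informative when the demand is of order $n^2U$. If arcs have a bounded range, local density suffices. Call $G$ *$(p,\Delta)$-spatial* if its nodes can be placed in $\mathbb R^p$ so that each arc joins points at $\ell_\infty$-distance at most 1, and each half-open cube of the integer grid contains at most $\Delta$ nodes. Such a network has at most $3^p\Delta n$ arcs.

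**Corollary 6.** *For all $\varepsilon\in(0,1)$, $p$ and $q$ there is $\Delta_0$ such that, on every $(p,\Delta)$-spatial network with $\Delta\ge\Delta_0$, Theorem 4 holds with $\varepsilon\Delta nU$ in place of $\varepsilon n^2U$.*

*Proof.* We use the shifting argument of Hochbaum and Maass (1985). Choose integers $H\ge4\cdot3^p/\varepsilon$ and $R\ge4\cdot3^ppH/\varepsilon$. Paths with more than $H$ arcs have volume at most $3^p\Delta n/H\le\varepsilon\Delta n/4$.

Cut space into cubes of side $R$, using a uniformly random integer shift. A path with at most $H$ arcs meets more than one cube with probability at most $pH/R$. For some shift, the paths that do so have volume at most $\varepsilon\Delta n/4$.

Discard both kinds of paths by Lemma 1. What remains is a separate partial solution in each cube, on $n_i\le R^p\Delta$ nodes. Apply Theorem 4 with error $\varepsilon/(4R^p)$ in the cubes with $n_i\ge n_0$, and route nothing in the others. The further loss is at most $\varepsilon\Delta n/4+n_0n$. Taking $\Delta_0=4n_0/\varepsilon$ completes the proof. □

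## 6 Routing every commodity

Theorem 4 does not yet bound $z^*$. The unrouted demand may be concentrated at a few nodes whose arcs are full. We repair this under two conditions. Let $\kappa=\max_a(f_a+c_au_a)$ be the largest cost of a full arc, so that every point of $\mathcal C$ costs at most $\kappa n^2$.

**Definition 3.** Let $0<\gamma\le1/2$. An arc is *wide* if its capacity is at least $\max\{\gamma U,\max_kd_k\}$. An instance is *$\gamma$-connected* if every ordered pair of distinct nodes is joined by at least $\gamma n$ paths of two wide arcs. It is *$\gamma$-loose* if some point of $\mathcal C$, of any cost, has $y_a\le1-\gamma$ for all $a$.

With wide arcs, complete networks are $\gamma$-connected for large $n$. So are networks with at least $\gamma n+2$ hubs, each joined to all other nodes in both directions. A $\gamma$-connected instance is $\gamma$-loose if, for example, each node is the origin of at most $\gamma n/4$ commodities and the destination of at most $\gamma n/4$. To see this, spread each commodity evenly over its wide two-arc paths and take $y_a=\sum_kx_a^k\le1/2$.

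**Theorem 7.** *For all $\varepsilon\in(0,1)$, $\gamma$ and $q$ there is $n_0$ such that every $\gamma$-connected, $\gamma$-loose instance with $n\ge n_0$ has a routing of all commodities that costs at most $z_{\rm cl}+\varepsilon\kappa n^2$. It puts at most $(1+\varepsilon)u_a$ on each arc $a$, and at most $u_a$ if the demands take at most $q$ values.*

*Proof.* Put
$$\alpha=\varepsilon\gamma/4,\qquad g=\alpha^2\gamma/2,\qquad\zeta=g^2\gamma/360,\qquad\eta=\zeta^2/6.$$
Mix an optimal point of $\mathcal C$ with the point of Definition 3, giving the latter the weight $\varepsilon/4$. The mixture has $y_a\le1-\alpha$ and cost $z\le\min\{z_{\rm cl}+\varepsilon\kappa n^2/4,\ \kappa n^2\}$.

*Random choices.* Apply Lemma 1 and draw the loads independently. If $a$ is wide and $T_a=\emptyset$, put $a$ into a *reserve* with probability $\alpha/\Pr[T_a=\emptyset]$. Each wide arc then belongs to the reserve independently with probability $\alpha$. By Proposition 3 and Hoeffding's inequality, the following hold together with probability $1-o(1)$.

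(a) Some routing fits $T$ and leaves a demand of at most $\zeta^2n^2$ unrouted.

(b) The reserve has at most $\varepsilon n^2/4$ arcs, and it joins every ordered pair of distinct nodes by at least $gn$ two-arc paths.

(c) For each node $s$ and class $j\ge1$, the number of class-$j$ commodities with origin $s$ is at most $\sum_{a\in\delta^+(s)}|T_a\cap\mathcal K_j|+\zeta n/J$. The class-0 demand with origin $s$ is at most $\sum_{a\in\delta^+(s)}d(T_a\cap\mathcal K_0)+\zeta n$. The same holds for destinations and entering arcs.

Here $\delta^+(s)$ is the set of arcs leaving $s$. For (c), note that each sum has at most $n$ independent bounded terms, and that its mean is at least the quantity being bounded. By Markov's inequality, we can fix an outcome that also has $\operatorname{cost}(T)\le(1+\eta)z$.

*Exceptional nodes.* Let $X$ contain the nodes that are the origin, or the destination, of more than $\zeta n$ unrouted demand. Then $|X|\le2\zeta n$. From every routed path, remove all arcs incident with $X$.

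For each $s\in X$, assign commodities with origin $s$ to arcs from $s$ to $\mathcal N\setminus X$, for as long as the limits of Definition 2 allow. We call these their *new first arcs*. If a commodity of class $j\ge1$ is left over, all class-$j$ places on these arcs are taken. If one of class 0 is left over, each of these arcs has less than $\eta^2$ class-0 room left. By (c), the demand left over at $s$ is at most
$$2\zeta n+(1+\eta)|X|+\eta^2n\le7\zeta n.$$
Assign *new last arcs* from $\mathcal N\setminus X$ to the destinations in $X$ in the same way.

*Gaps.* For each commodity, list its origin, its new first arc, the surviving arcs of its old path, its new last arc and its destination. Entries that do not exist are omitted. If one entry ends at $v$ and the next begins at $w\ne v$, record a *gap* $(v,w)$ with the demand of the commodity.

A gap that starts in $X$ belongs to a commodity with no new first arc. A gap that starts at $v\notin X$ arises in one of three ways:

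- the commodity was unrouted and has origin $v$;
- its new first arc leads from $X$ to $v$;
- its old path used an arc from $v$ to $X$.

Every arc carries at most $1+\eta\le2$, so these cases contribute a demand of at most $\zeta n+4|X|$. Hence the gaps starting at any node have total demand at most $b=9\zeta n$. By symmetry, so do the gaps ending at any node.

*Closing the gaps.* Process the gaps in order of nonincreasing demand, and route each on a two-arc reserve path within the capacities. Call a node *busy* once it has served as the middle node for a demand of at least $g\gamma n/16$, and never use a busy node as a middle node again. The gaps have total demand at most $nb$, so at most $16b/(g\gamma)$ nodes become busy.

Suppose that a reserve arc cannot take the current gap. Since it is wide, it already carries a gap, whose demand is at least the current one. It is therefore more than half full, and carries more than $\gamma/2$. The reserve arcs leaving a node carry at most $b+g\gamma n/16+1$ in total, and so do those entering it. The number of two-arc paths excluded for the current gap is thus at most

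$$\frac{16b}{g\gamma}+\frac4\gamma\Big(b+\frac{g\gamma n}{16}+1\Big)\le\frac{20b}{g\gamma}+\frac{gn}4+\frac4\gamma=\frac{3gn}4+\frac4\gamma<gn.$$

By (b), every gap can be closed. Each commodity now has a walk from its origin to its destination, which we shorten to a path.

*Cost and capacities.* The reserve arcs respect their capacities and cost at most $\varepsilon\kappa n^2/4$. On the other arcs the routing fits $T$, and costs at most $(1+\eta)^2z\le z+3\eta\kappa n^2$. The total is at most $z_{\rm cl}+\varepsilon\kappa n^2$. □

**Corollary 8.** *For all $\varepsilon\in(0,1)$, $\gamma$ and $q$ there is $n_0$ such that the following holds. Consider a $\gamma$-connected, $\gamma$-loose instance with $n\ge n_0$, $d(\mathcal K)\ge\gamma n^2U$ and $f_a\ge\gamma\kappa>0$ for all $a$.*

*(i) If the demands take at most $q$ values, then $z_{\rm cl}\le z^*\le(1+\varepsilon)z_{\rm cl}$.*

*(ii) For arbitrary demands, multiply all capacities by $\rho$. The same inequalities hold for every $\rho\in[1,2]$ outside a set of measure at most $\varepsilon$.*

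*Proof.* Every point of $\mathcal C$ has $U\sum_ay_a\ge d(\mathcal K)$, so $z_{\rm cl}\ge\gamma^2\kappa n^2$. Part (i) follows from Theorem 7 with error $\varepsilon\gamma^2$.

For (ii), write $z^*(\rho)$ and $z_{\rm cl}(\rho)$ for the scaled instance. Scaling by $\rho\in[1,2]$ preserves both conditions of Definition 3 and at most doubles $\kappa$. The function $z_{\rm cl}(\rho)$ is nonincreasing and lies between $\gamma^2\kappa n^2/2$ and $\kappa n^2$. Put $\xi=\varepsilon^2\gamma^2/10$. For $\rho\ge1+2\xi$, apply Theorem 7 with error $\xi$ at the scale $\rho/(1+\xi)\ge\rho-2\xi$. This gives $z^*(\rho)\le z_{\rm cl}(\rho-2\xi)+2\xi\kappa n^2$, and hence
$$\int_{1+2\xi}^2\big(z^*(\rho)-z_{\rm cl}(\rho)\big)\,d\rho\le4\xi\kappa n^2.$$
The integrand is nonnegative. The set where $z^*(\rho)>(1+\varepsilon)z_{\rm cl}(\rho)$ therefore has measure at most $2\xi+8\xi/(\varepsilon\gamma^2)\le\varepsilon$. □

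## 7 When is the closure not enough?

The next theorem tests the error term and the hypotheses of Theorem 4. Its first three families use the triangle system of Ruzsa and Szemerédi (1978).

**Theorem 9.** *Each of the following classes contains instances on arbitrarily large complete digraphs in which $z_{\rm cl}\le|\mathcal K|/2$, while every capacity-feasible routing of $r$ commodities costs at least $r-|\mathcal K|/3$:*

*(a) unit demands, $U=2$ and $|\mathcal K|\geq n^2e^{-O(\sqrt{\log n})}$;*

*(b) integer demands between $U/3$ and $U/2$, where $U=O(n)$, and cardinalities at most 2;*

*(c) unit demands, $U=2$ and commodity-dependent unit costs in $\{0,1\}$;*

*(d) unit demands, at most one commodity per origin–destination pair, and capacities $O(n)$;*

*(e) unit demands, capacities at most 2, and $O(n)$ commodities per pair.*

*In (b)–(e), $|\mathcal K|=\Omega(n^2)$. Except in (b), the lower bound on the cost persists when capacities are multiplied by any factor below 2.*

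*Proof.* We build a base network whose arcs have fixed cost 0, except for certain *paid* arcs of fixed cost 1. Every missing arc is then added with fixed cost 1 and capacity $\max_kd_k$. In all five families an added arc can carry only one commodity. Routing costs vanish except in (c).

In (a)–(d), the commodities are partitioned into *gadgets* of three, numbered $i=1,2,3$. Each gadget has three paid arcs, numbered $j=1,2,3$, and commodity $i$ has a path through paid arc $j$ for each $j\ne i$. Send half of each commodity along each of its two paths. In the networks below, the commodities that then use an arc form a load, which the arc carries with probability $1/2$. This is a point of $\mathcal C$ of cost $|\mathcal K|/2$.

In an integer routing, call a commodity *native* if it uses only base arcs and pays no routing cost. Every other routed commodity accounts for a separate cost of at least 1. We will check the following property.

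$(*)$ A paid arc that carries several native commodities carries exactly two, both from its own gadget.

Each gadget then has at most one such arc. The number of native commodities is at most the number of installed paid arcs plus $|\mathcal K|/3$, which gives the bound on the cost.

*The network for (a)–(c).* Let $B\subseteq[N]=\{1,\dots,N\}$, and let $e(b)>0$ for $b\in B$. Take nodes $s_v$ for $v\in[N]$, $h_v^j$ for $v\in[2N]$, and $t_v^i$ for $v\in[3N]$, so that $n=16N$. The gadget $(v,b)\in[N]\times B$ has:

- three commodities, from $s_v$ to $t^i_{v+2b}$, of demand $e(b)$;
- paid arcs $(s_v,h^j_{v+b})$ of capacity $2e(b)$;
- arcs $(h^j_{v+b},t^i_{v+2b})$ for $i\ne j$, of capacity $e(b)$.

Distinct gadgets have distinct arcs and distinct origin–destination pairs. A base path for a commodity of gadget $(v,b)$ has two arcs, whose parameters $b',b''\in B$ satisfy $b'+b''=2b$.

(a) Let $e\equiv1$, and let $B$ be a set of size $Ne^{-O(\sqrt{\log N})}$ with no nontrivial three-term progression (Behrend, 1946). Then $b'=b''=b$, which gives $(*)$.

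(b) Let $B=[N]$ and $e(b)=2N+b$. The capacity of the second arc forces $b''\ge b$, and hence $b\ge b'$. The first arc has capacity $2e(b')$, so it holds two native commodities only if both have $b=b'$. It cannot hold three. This gives $(*)$.

(c) Let $B=[N]$ and $e\equiv1$. Charge each commodity a unit cost of 1 on every arc outside its own gadget. Native commodities stay in their gadgets, which gives $(*)$.

(d) Take nodes $s_v^i$, $h_v^j$ and $t_w$ for $v,w\in[N]$. Use arcs $(s_v^i,h_v^j)$ of capacity $N$ for $i\ne j$, and paid arcs $(h_v^j,t_w)$ of capacity 2. Gadget $(v,w)$ consists of the three unit commodities from $s_v^i$ to $t_w$. Each paid arc lies on base paths of only two commodities, which gives $(*)$.

(e) Take nodes $s_v,t_v$ for $v\in[N]$ and $h_w$ for $w\in[2N]$, with $N$ unit commodities from each $s_v$ to $t_v$. The paid arcs $(s_v,h_w)$ have capacity 2, and the arcs $(h_w,t_v)$ have capacity 1. Spread each commodity evenly over its $2N$ paths. A paid arc carries a uniformly random pair of its commodities with probability $1/4$. An arc $(h_w,t_v)$ carries a uniformly random one with probability $1/2$. This point of $\mathcal C$ costs $N^2/2=|\mathcal K|/2$. All native commodities on a paid arc continue on the same arc of capacity 1, so routing $r$ commodities costs at least $r$. □

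In all five families $z^*\ge\frac43z_{\rm cl}$, and a routing of cost at most $z_{\rm cl}$ misses at least a sixth of the commodities. Family (a) excludes an error term $n^{2-c}U$ for every $c>0$. Family (b) shows that general demands require the capacity tolerance, and (c) that the unit costs must be common. Families (d) and (e) show that neither term of (4) can be dropped.

Our last example concerns the relaxation of Anjum, Desai and Murthy before any cuts are added. It splits $(x_a,y_a)$ into levels $(x_{a\ell},y_{a\ell})$, subject to
$$\sum_kx^k_{a\ell}=\ell y_{a\ell},\qquad\sum_kd_kx^k_{a\ell}\le u_{a\ell}y_{a\ell},\qquad 0\le x^k_{a\ell}\le y_{a\ell},\qquad\sum_\ell y_{a\ell}\le1.$$
Here $u_{a\ell}$ is the largest demand of a load of size $\ell$, and $x^k_{a\ell}=0$ if no such load contains $k$.

**Example 1.** Take $N$ sources, $N$ hubs and $3N$ sinks, where $N$ is a multiple of 3. Join every source to every hub, and every hub to every sink, by an arc of capacity 10. Each source has one commodity for each sink: $4N/3$ of demand 6, $N/3$ of demand 2 and $4N/3$ of demand 1. Spread every commodity evenly over the hubs.

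A source arc then has total weight 3 and carries a demand of 10. It is feasible at level 3, because $u_{a3}=6+2+2=10$ and every commodity belongs to a load of size 3. A sink arc is feasible at level 1. However, an arc can carry only one commodity of demand 6, even if its capacity grows by a factor below $6/5$. At least $N^2/3$ commodities must remain unrouted, so Theorem 4 fails for this relaxation.

## 8 Conclusions and future research

We have shown that, on simple digraphs with common unit routing costs, the arc-set closure can be rounded at no extra cost with a loss of $o(n^2)U$ in demand. The rounding needs a vanishing capacity tolerance, or none if the number of demand values is bounded. Under the conditions of Corollary 8, the closure bound is asymptotically the optimal value. Example 1 shows that the cardinality-indexed relaxation alone does not have this property, so separation over the arc sets has a first-order effect.

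The results are asymptotic. The regularity lemma makes $n_0$ very large, and we claim no quantitative guarantee at benchmark sizes. Theorem 9(a) shows that the convergence can indeed be slower than any power of $n$.

Three questions remain. The first is whether the loss is $O(n^{2-c})U$ on random instances, and how much of it cut-set inequalities recover. The second is whether the origin–destination term of (4) is needed only for flow on two-arc paths, which is the flow used in family (e). The third is whether the completion in Theorem 7 extends to the spatial networks of Corollary 6.

## References

Noga Alon and Asaf Shapira. Testing subgraphs in directed graphs. *Journal of Computer and System Sciences*, 69:354–382, 2004.

Md Shahrukh Anjum, Jitamitra Desai, and Ishwar Murthy. A cardinality-indexed extended formulation with valid inequalities for unsplittable multicommodity network design. Preprint.

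Alper Atamtürk and Deepak Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92:315–333, 2002.

Felix A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

B. Brockmüller, Oktay Günlük, and Laurence A. Wolsey. Designing private line networks: Polyhedral analysis and computation. CORE Discussion Paper 9647, Université catholique de Louvain, 1996.

Liang Chen, Wei-Kun Chen, Mu-Ming Yang, and Yu-Hong Dai. An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. *Journal of Global Optimization*, 81:659–689, 2021.

Julia Chuzhoy, Venkatesan Guruswami, Sanjeev Khanna, and Kunal Talwar. Hardness of routing with congestion in directed graphs. In *Proceedings of STOC*, pages 165–178, 2007.

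Yefim Dinitz, Naveen Garg, and Michel X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19:17–41, 1999.

Wenceslas Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

Lisa Fleischer, Michel X. Goemans, Vahab S. Mirrokni, and Maxim Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36:416–431, 2011.

Alan Frieze and Ravi Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

Rishikesh Gajjala and Arindam Khan. Asymptotically optimal weighted edge colorings via local bin packing. arXiv:2611.03190, 2026.

Lacy M. Greening, Santanu S. Dey, and Alan L. Erera. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. *European Journal of Operational Research*, 2026.

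Penny E. Haxell and Vojtěch Rödl. Integer and fractional packings in dense graphs. *Combinatorica*, 21:13–38, 2001.

Dorit S. Hochbaum and Wolfgang Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

Jeff Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 8:149–157, 1996.

Narendra Karmarkar and Richard M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of FOCS*, pages 312–320, 1982.

János Komlós and Miklós Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, volume 2, pages 295–352. János Bolyai Mathematical Society, 1996.

Zeev Nutov and Raphael Yuster. Packing directed cycles efficiently. *Discrete Applied Mathematics*, 155:82–91, 2007.

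Prabhakar Raghavan and Clark D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

Imre Z. Ruzsa and Endre Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland, 1978.

Raphael Yuster. Integer and fractional packing of families of graphs. *Random Structures & Algorithms*, 26:110–118, 2005.
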